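\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,algoruled,boxed,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}

\title{Statistical-Query Simulation of\\ Fully Interactive Locally Private Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many private distributed algorithms, consensus methods among them, let every node speak in every round. Such fully interactive protocols escape the classical equivalence between local differential privacy and statistical queries (SQ). Joseph, Mao and Roth separated the two models exponentially and asked what can be learned with full interaction. We answer this question. Any $(\epsilon,\delta)$-private protocol on $N$ independent samples from a universe $\DD$, however long it runs, can be simulated with $\tilde O(1+N\epsilon^2)\log|\DD|$ statistical queries of tolerance $\tilde\Omega(1/(1+\epsilon\sqrt N))$. Hence, for data points of polynomial length, fully interactive private learning, sequential private learning and SQ learning are polynomially equivalent. A second simulation does not depend on the universe and uses $\poly(N,\log T)$ queries for a protocol of $T$ bits. We close with two examples, which show that the tolerance and the factor $\log|\DD|$ are nearly optimal and that a polynomial dependence on $\log T$ is necessary.
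\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $N$ nodes, each holding one sensitive data point, that want to solve a statistical problem while an adversary reads everything they send. This is the local model of Differential Privacy (DP) \cite{DR14,KLNRS}. In the simplest protocols the nodes take turns and each speaks once. In iterative methods, such as private consensus-based optimization \cite{HMV,SKD}, each node speaks many times and reacts to what the others have said. Protocols of the first kind are called \emph{sequential}, and unrestricted ones are called \emph{fully interactive}.

Kasiviswanathan et al.\ \cite{KLNRS} proved that sequential protocols have the same power, up to polynomial factors, as the Statistical Query (SQ) algorithms of Kearns \cite{Kearns}. Their argument covers repeated messages only when privacy is certified by adding up the privacy parameters of the individual messages. Joseph, Mao and Roth \cite{JMR} showed that this restriction matters: there is a task on which full interaction saves exponentially many nodes. They left open the problem of what can be learned in the local model once full interaction is allowed \cite[Section 1.2]{JMR}. The same gap is noted in \cite{DF} as an obstacle to deriving privacy lower bounds from SQ lower bounds.

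We settle this problem by reversing an idea of Showkatbakhsh, Karakus and Diggavi \cite{SKD}. To analyze a consensus algorithm with Gaussian noise, they avoid composition theorems. They hold the past messages fixed, isolate the one node whose data changes, and control its privacy loss over the whole run by a martingale. Privacy then follows from a single bound on the sum of \emph{squared} conditional sensitivities. We show that every private protocol, after a negligible modification, obeys a bound of this form. All of its rounds can therefore be packed, with random signs, into one bounded statistical query. Our results are the following.

\begin{itemize}
\item We simulate any fully interactive protocol by an SQ algorithm whose cost is linear in the length $\log|\DD|$ of a data point and independent of the number of rounds (Theorem \ref{thm:domain}). Consequently, a concept class over $\{0,1\}^m$ is learnable with polynomially many fully interactive private nodes if and only if it is SQ learnable (Corollary \ref{cor:equiv}).
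\item We give a second simulation, independent of the universe, whose cost is polylogarithmic in the length of the protocol (Theorem \ref{thm:length}).
\item We construct a task on which a protocol with $\tilde O(\log L)$ nodes suffices, but sequential protocols need $\Omega(L)$ nodes. Its data points have $O(L)$ bits and the protocol has length $2^{O(L)}$, so neither logarithm above can be removed (Theorem \ref{thm:lower}).
\end{itemize}

\noindent\textbf{Related work.} The closest earlier result is the reduction of Joseph, Mao, Neel and Roth \cite{JMNR}. It makes a purely private protocol sequential at the price of a factor $O(k)$ in the number of nodes, when the parameters of each node's messages sum to $k\epsilon$. This factor can be as large as the number of rounds, and it is not bounded in terms of $N$ and $|\DD|$. Duchi and Rogers \cite{DuR} proved lower bounds against fully interactive protocols for specific estimation problems. To our knowledge, no general simulation with a cost polynomial in $N$ and $\log|\DD|$, or in $N$ and the logarithm of the protocol length, was known.

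Several of our tools are borrowed. Fitting a distribution by multiplicative weights on violated queries comes from Hardt and Rothblum \cite{HR}, and Feldman \cite{Feldman} used it to characterize SQ complexity. Random rotations for Euclidean mean estimation by statistical queries appear in \cite{FGV}. Theorem \ref{thm:length} follows the plan of two-party protocol compression by Barak, Braverman, Chen and Rao \cite{BBCR}, who weaken each bit and then rejection-sample the transcript in segments. The additional difficulty here is that segments must be cut using answers with adversarial errors. Reductions from approximate to pure local privacy are known for non-interactive and sequential protocols \cite{BNS,CSUZZ}. The task in Theorem \ref{thm:lower} is a variant of the hidden layers problem of Ganor, Kol and Raz \cite{GKR}, on which \cite{JMR} is based. There a data point labels a whole layer of a very deep tree. Here its length is proportional to the lower bound.

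\noindent\textbf{Paper organization.} Section \ref{sec:background} defines the models and describes the simulator. Section \ref{sec:main} states the results, and Section \ref{sec:analysis} proves the two simulation theorems. Section \ref{sec:examples} contains the examples that show tightness, and Section \ref{sec:conclusion} lists what remains open. Supporting statements are proved in the Appendix.

\section{Background and Problem Formulation}
\label{sec:background}

We first recall the two models that we compare. We then state the simulation problem and outline our algorithm.

\subsection{Differential Privacy and Statistical Queries}

Let $\DD$ be a finite universe with $|\DD|\ge2$. A database is a tuple $D=(d_1,\dots,d_N)\in\DD^N$. For a distribution $P$ and a function $\phi$ on $\DD$, we write $\ip{P}{\phi}=\sum_d P(d)\phi(d)$.

\begin{definition}[$(\epsilon,\delta)$-Differential Privacy]
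A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
\begin{align}
\PP[\mathcal M(D)\in S]\le e^{\epsilon}\,\PP[\mathcal M(D')\in S]+\delta
\end{align}
for every event $S$ and all $D,D'$ that differ in one entry.
\end{definition}

\begin{definition}[SQ algorithm]
An SQ algorithm with $q$ queries and tolerance $\tau\in(0,1]$ is a randomized algorithm that adaptively submits at most $q$ functions $\phi:\DD\to[-1,1]$. For each one it receives a number within $\tau$ of $\ip{P}{\phi}$, and it has no other access to $P$. Its guarantees must hold for every valid way of answering.
\end{definition}

Throughout, we count nodes and queries, and we do not restrict computation time.

\subsection{Problem Formulation}

Node $i\in[N]$ holds $d_i$. A \emph{protocol} of length $T$ starts with an arbitrary public random string $y(0)$. At step $t\in[T]$, the history $y(0),\dots,y(t-1)$ determines a speaker $i(t)$ and a kernel $r_t$, and the speaker broadcasts a bit $y(t)\sim r_t(\cdot\mid d_{i(t)})$. The \emph{transcript} is $\mathbf y=(y(0),\dots,y(T))$, and the output is a function of it. The protocol is \emph{sequential} if each node speaks in one block of consecutive steps.

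This description is general. Longer or simultaneous messages can be sent bit by bit, and a communication graph only limits which past bits a kernel may use. If a node keeps private coins, we let $r_t$ be the conditional law of its next bit given its data point and the history. The coins of different nodes are independent, so this leaves the law of the transcript unchanged.

\noindent\textbf{Adversary model.} The adversary sees $\mathbf y$ and has unlimited computing power. A protocol is $(\epsilon,\delta)$-DP if the map $D\mapsto\mathbf y$ is. Nothing is required of individual messages.

Let $\alpha\in(0,1/2)$ be the simulation error that we allow.

\begin{assumption}[Data]
\label{as:data}
The points $d_1,\dots,d_N$ are independent samples from an unknown distribution $P$ on $\DD$.
\end{assumption}

\begin{assumption}[Privacy]
\label{as:privacy}
The protocol is $(\epsilon,\delta)$-DP with $0<\epsilon\le1$ and $\delta\le\alpha\epsilon/(12N)$.
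\end{assumption}

Let $\Pi_P$ be the law of the transcript under Assumption \ref{as:data}. An algorithm \emph{$\alpha$-simulates} the protocol if, for every $P$, its output is within total variation distance $\alpha$ of $\Pi_P$. It then solves any task that the protocol solves, with failure probability larger by at most $\alpha$.

Define the likelihood of node $i$'s messages up to step $t$ by
\begin{align}
a_{i,t}(d)=\prod_{s\le t:\ i(s)=i} r_s(y(s)\mid d).
\end{align}
Given $y(0)$, the bits $y(1),\dots,y(t)$ have probability $\prod_i a_{i,t}(d_i)$ on the database $D$. Under $\Pi_P$ they therefore have probability
\begin{align}
\prod_{i\in[N]}\ip{P}{a_{i,t}}. \label{eq:factor}
\end{align}

\begin{definition}[Regular protocol]
A protocol is regular if its kernels are positive and, for all histories, all $i,t,y$ and all $d,d'\in\DD$,
\begin{align}
r_t(y\mid d)\le e^{\epsilon/10}r_t(y\mid d'),\quad a_{i,t}(d)\le e^{5\epsilon}a_{i,t}(d'). \label{eq:regular}
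\end{align}
\end{definition}

\begin{proposition}
\label{prop:regular}
Under Assumption \ref{as:privacy}, there are a regular protocol on the same nodes, of length $O(T\epsilon^{-2}\log\frac{2TN}{\alpha\epsilon})$, and a decoding map with the following property. On every database, the decoded transcript is within total variation distance $\alpha/2$ of the original transcript.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Overview of the algorithm}

The simulator first replaces the protocol by the regular one from Proposition \ref{prop:regular}. It then runs in two stages.

\noindent\textbf{Stage I.} The simulator keeps a guess $R$ for $P$, initially uniform. Since $R$ is known, it can draw a transcript from $\Pi_R$ without touching the data. Along this transcript it computes
\begin{align}
h^R_{i,t}(d)=a_{i,t}(d)/\ip{R}{a_{i,t}}\in[e^{-5\epsilon},e^{5\epsilon}]. \label{eq:h}
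\end{align}
This is the density, with respect to the prior $R$, of the adversary's posterior on $d_i$. The simulator draws independent uniform signs $\omega_t\in\{-1,1\}$ and forms
\begin{align}
\Phi=\sum_t\omega_t\big(h^R_{i(t),t}-h^R_{i(t),t-1}\big),\quad \phi=\clip(\Phi/B), \label{eq:query}
\end{align}
where $B$ is a scale fixed in Section \ref{sec:analysis}. If the answer to $\phi$ disagrees with $\ip{R}{\phi}$, it corrects $R$.

\noindent\textbf{Stage II.} The simulator makes no further queries. It picks one of its guesses at random and runs the protocol on samples from that guess.

\begin{algorithm}[htbp]
\SetAlgoLined
Let $R_1$ be uniform on $\DD$\;
\For{$j=1,\dots,q$}{
 Draw $\mathbf y\sim\Pi_{R_j}$ and form $\phi$ by \eqref{eq:query} with $R=R_j$\;
 Query $\phi$, and let $v$ be the answer minus $\ip{R_j}{\phi}$\;
 \eIf{$|v|\ge2\tau$}{$R_{j+1}(d)\propto R_j(d)\,e^{\tau\,\mathrm{sign}(v)\phi(d)}$\;}{$R_{j+1}=R_j$\;}
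}
Draw $J$ uniformly from $[q]$\;
Draw a fresh $\mathbf y\sim\Pi_{R_J}$ and output its decoding\;
\caption{SQ simulation of a private protocol.}
\label{alg:sim}
\end{algorithm}

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, and $\clip$ is the projection onto $[-1,1]$. Total variation distance and relative entropy are denoted by $\TV$ and $\KL$. Logarithms are natural unless a base is shown. The symbols $C_0,C_1,\dots$ are absolute constants. A \emph{prefix} of length $s$ is a value of $(y(0),\dots,y(s))$.

\section{Main results}
\label{sec:main}

We begin with the quantity that makes the query \eqref{eq:query} small. It measures how strongly one message depends on the speaker's data once all earlier messages are held fixed.

\begin{definition}[Conditional sensitivity]
For a regular protocol and a distribution $R$, the conditional sensitivity of step $t$ at $d\in\DD$ is
\begin{align}
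\Delta^R_t(d)=h^R_{i(t),t}(d)-h^R_{i(t),t-1}(d).
\end{align}
It is a function of $y(0),\dots,y(t)$, and $\ip{R}{\Delta_t^R}=0$.
\end{definition}

\begin{proposition}
\label{prop:budget}
For a regular protocol, all distributions $P,R$, all $d\in\DD$, all integers $k\ge1$ and every prefix of length $s\ge0$,
\begin{align}
\E_{\Pi_P}\Big[\Big(\sum_{t>s}\Delta^R_t(d)^2\Big)^k\,\Big|\,\text{prefix}\Big]\le(C_0kN\epsilon^2)^k. \label{eq:budget}
\end{align}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
Theorem 1 of \cite{SKD} shows that a Gaussian protocol is private if its squared conditional sensitivities, measured in units of the noise, have a small sum. Proposition \ref{prop:budget} is a converse that holds for any noise. The point $d$ must be fixed before summing. The sum of $\max_d|\Delta^R_t(d)|$, which is what composition would charge, has no bound independent of $T$.
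\end{remark}

We can now state the main theorem.

\begin{theorem}
\label{thm:domain}
Under Assumptions \ref{as:data} and \ref{as:privacy}, Algorithm \ref{alg:sim} $\alpha$-simulates the protocol with
\begin{align}
\tau&=\Omega\Big(\frac{\alpha}{(1+\epsilon\sqrt N)\log(2N/\alpha)}\Big),\\
q&=O\Big(\frac{(1+N\epsilon^2)\log^2(2N/\alpha)}{\alpha^5}\,\log|\DD|\Big).
\end{align}
Neither quantity depends on $T$.
\end{theorem}

When data points are very long, the length of the protocol can be used in their place.

\begin{theorem}
\label{thm:length}
Under Assumptions \ref{as:data} and \ref{as:privacy}, there is an SQ algorithm that $\alpha$-simulates the protocol with $q$ and $1/\tau$ at most $\poly(N,\log 2T,1/\alpha)$. Neither quantity depends on $\DD$.
\end{theorem}

\begin{corollary}
\label{cor:seq}
Under Assumptions \ref{as:data} and \ref{as:privacy}, the protocol is $2\alpha$-simulated by a sequential $(\epsilon,0)$-DP protocol in which $O(q\epsilon^{-2}\tau^{-2}\log(2q/\alpha))$ nodes send one bit each. Here $(q,\tau)$ may be taken from either theorem. For constant $\alpha$ and $N\epsilon^2\ge1$, the number of nodes is $\tilde O(N^2\epsilon^2\log|\DD|)$, where $\tilde O$ hides powers of $\log N$ and $\log\log|\DD|$.
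\end{corollary}
\begin{proof}
As in \cite{KLNRS}, we answer each query $\phi$ with $O(\epsilon^{-2}\tau^{-2}\log(2q/\alpha))$ fresh nodes. Each sends $1$ with probability $\frac12+\frac\epsilon8\phi(d_i)$, which is $(\epsilon,0)$-DP. By Hoeffding's inequality, the rescaled averages answer all $q$ queries within $\tau$, except with probability $\alpha$.
\end{proof}

A \emph{task} specifies a set of distributions $P$ and the acceptable outputs for each. Realizable and agnostic PAC learning, estimation, testing and stochastic optimization are all of this form. The next statement answers the question of \cite{JMR}.

\begin{corollary}
\label{cor:equiv}
Consider a family of tasks with size parameter $m$ and $\log|\DD|\le\poly(m)$. The following are equivalent.
\begin{enumerate}
\item For every $\alpha$, it is solved with failure probability $\alpha$ by a fully interactive $(1,\frac{\alpha}{12N})$-DP protocol of any length, with $N=\poly(m,1/\alpha)$ nodes.
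\item For every $\alpha$, it is solved with failure probability $\alpha$ by an SQ algorithm with $q,1/\tau\le\poly(m,1/\alpha)$.
\item For every $\alpha$, it is solved with failure probability $\alpha$ by a sequential $(1,0)$-DP protocol with $\poly(m,1/\alpha)$ nodes.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:domain} gives 1)$\Rightarrow$2), and the proof of Corollary \ref{cor:seq} gives 2)$\Rightarrow$3), in both cases after halving $\alpha$. The implication 3)$\Rightarrow$1) is immediate.
\end{proof}

Finally, we show that the dependence on $\DD$ and on $T$ is real.

\begin{theorem}
\label{thm:lower}
For every sufficiently large even $L$ there is a task with $\log|\DD|=O(L)$ and the following properties.
\begin{enumerate}
\item A $(1,0)$-DP protocol with $N=O(\log L\log\log L)$ nodes and length $T=N2^L$ solves it with probability $0.99$.
\item Any SQ algorithm that solves it with probability $1/2$ has $q\log(2/\tau)=\Omega(L)$.
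\item Any sequential $(1,0)$-DP protocol that solves it with probability $1/2$ has $\Omega(L)$ nodes.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus $\log|\DD|$ cannot be replaced by $(\log|\DD|)^{1-c}$ for any $c>0$ in Theorem \ref{thm:domain} or Corollary \ref{cor:seq}, even at the cost of an arbitrary polynomial in $N$. Likewise, $\log 2T$ cannot be replaced by $(\log 2T)^{o(1)}$ in Theorem \ref{thm:length}. Conversely, an exponential advantage for full interaction requires both exponentially long data points and doubly exponentially long protocols.
\end{remark}

\section{Sensitivity and Simulation Analysis}
\label{sec:analysis}

By Proposition \ref{prop:regular}, it is enough to $(\alpha/2)$-simulate a regular protocol, whose length we again call $T$. Both proofs use the likelihood ratio of $\Pi_P$ to $\Pi_R$ on the first $t$ steps. By \eqref{eq:factor}, it equals
\begin{align}
Z_t=\prod_{i\in[N]}\ip{P}{h^R_{i,t}}=\prod_{s=1}^t(1+\xi_s),\quad
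\xi_s=\frac{\ip{P}{\Delta^R_s}}{\ip{P}{h^R_{i(s),s-1}}}. \label{eq:Z}
\end{align}
Under $\Pi_R$, the $\xi_s$ are martingale differences. Moreover, $1+\xi_s$ is a ratio of two weighted averages of $r_s(y(s)\mid d)$ over $d$. Hence \eqref{eq:regular} and \eqref{eq:h} give
\begin{align}
|\xi_s|\le\tfrac14,\qquad \xi_s^2\le e^{10}\ip{P}{\Delta^R_s}^2. \label{eq:xi}
\end{align}

\subsection{Proof of Theorem \ref{thm:domain}}

The proof has two parts. We first show that a poor guess is corrected with noticeable probability, and then we bound the number of corrections. The first part rests on the following lemma.

\begin{lemma}
\label{lem:detect}
Let $V=\sum_t\ip{P}{\Delta^R_t}^2$. Then
\begin{align}
\TV(\Pi_P,\Pi_R)^2\le C_1\,\E_{\Pi_R}\min\{1,V\}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Call $R$ \emph{bad} if $\TV(\Pi_P,\Pi_R)>\alpha/4$, and put $\gamma=\alpha/\sqrt{32C_1}$. For a bad $R$, Lemma \ref{lem:detect} gives $\E\min\{1,V\}\ge2\gamma^2$, so $\PP[V\ge\gamma^2]\ge\gamma^2$. Given the transcript,
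\begin{align*}
\ip{P-R}{\Phi}=\sum_t\omega_t\ip{P}{\Delta^R_t}
\end{align*}
has second moment $V$ and fourth moment at most $3V^2$. By the Paley--Zygmund inequality, its square is at least $V/4$ with probability at least $3/16$. Therefore
\begin{align}
\PP\big[\,|\ip{P-R}{\Phi}|\ge\gamma/2\,\big]\ge\gamma^2/6. \label{eq:signal}
\end{align}

Next we bound the effect of clipping. For each $d$, Khintchine's inequality and Proposition \ref{prop:budget} give
\begin{align*}
\E\,\Phi(d)^{2k}\le(2k)^k(C_0kN\epsilon^2)^k=M^{2k},\quad M=k\epsilon\sqrt{2C_0N}.
\end{align*}
If $B\ge2M$, it follows that
\begin{align*}
\E(|\Phi(d)|-B)_+\le M^{2k}/B^{2k-1}\le M2^{1-2k}.
\end{align*}
For a suitable $k=O(\log(2N/\alpha))$, the right side is at most $\gamma^3/100$. We may thus take
\begin{align}
B=C_2(1+\epsilon\sqrt N)\log(2N/\alpha),\qquad\tau=\gamma/(12B).
\end{align}
By Markov's inequality, $\ip{P+R}{(|\Phi|-B)_+}\ge\gamma/4$ has probability at most $\gamma^2/12$. Together with \eqref{eq:signal}, this yields
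\begin{align}
\PP\big[\,|\ip{P-R}{\phi}|\ge3\tau\,\big]\ge\gamma^2/12. \label{eq:forced}
\end{align}
On this event every valid answer triggers an update.

It remains to count the updates. Suppose that one occurs at iteration $j$, and let $\phi'=\mathrm{sign}(v)\phi$. Then $\ip{P-R_j}{\phi'}\ge\tau$, and Hoeffding's lemma gives
\begin{align*}
\KL(P\|R_{j+1})&-\KL(P\|R_j)=\log\ip{R_j}{e^{\tau\phi'}}-\tau\ip{P}{\phi'}\\
&\le-\tau\ip{P-R_j}{\phi'}+\tau^2/2\le-\tau^2/2.
\end{align*}
Since $\KL(P\|R_1)\le\log|\DD|$, there are at most $2\tau^{-2}\log|\DD|$ updates in every run. By \eqref{eq:forced}, the expected number of $j\in[q]$ with $R_j$ bad is then at most $24\gamma^{-2}\tau^{-2}\log|\DD|$. We choose
\begin{align}
q=\big\lceil96\,\alpha^{-1}\gamma^{-2}\tau^{-2}\log|\DD|\big\rceil,
\end{align}
so that $R_J$ is bad with probability at most $\alpha/4$. The transcript drawn in Stage II is therefore within $\alpha/2$ of $\Pi_P$. \qed

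\subsection{Proof of Theorem \ref{thm:length}}

We may take $\epsilon=1$, since this only weakens Assumption \ref{as:privacy}. We pad the regular protocol with uniform bits so that $T=2^\ell$ with $\ell\ge1$. By Proposition \ref{prop:regular}, it suffices to obtain bounds polynomial in $N$, $\ell$ and $1/\alpha$. Fix any distribution $R$ and write $\Delta_t=\Delta^R_t$.

We draft continuations from $\Pi_R$ and correct them, one segment at a time, by rejection sampling. A segment must end at a stopping time, because otherwise the cut would bias the transcript. The end must also be found with few inexact queries. We first describe an ideal sampler that knows $P$.

\noindent\textbf{One trial.} Suppose a prefix of length $s<T$ has been accepted. Draw the rest of the transcript from $\Pi_R$ conditioned on this prefix. For $j=0,\dots,\ell$, independently draw a threshold
\begin{align}
\theta_j\ \text{ uniform on }\ \Big[\frac{2\ell+1-j}{(\ell+1)^2},\frac{2\ell+2-j}{(\ell+1)^2}\Big].
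\end{align}
These thresholds decrease with $j$ and lie between $1/(\ell+1)$ and $2/(\ell+1)$. Call a dyadic interval $I\subseteq[T]$ of length $2^j$ \emph{heavy} if
\begin{align}
V(I):=\sum_{t\in I,\ t>s}\ip{P}{\Delta_t}^2\ge\theta_j.
\end{align}
Let $\sigma$ be the smallest right endpoint of a heavy interval, or $T$ if there is none. With $\rho=Z_\sigma/Z_s$, accept the prefix of length $\sigma$ with probability $\min\{1,\rho/K\}$, where $K$ is chosen below. Otherwise keep the old prefix. The sampler draws $y(0)$ and then repeats trials until it has a whole transcript.

The parent of a heavy interval is heavy, so $\sigma$ can be found by descent. If $[T]$ is heavy, start there. Move to the left child if it is heavy, and otherwise to the right child if it is heavy. When no child is heavy, return the current right endpoint. This uses at most $2\ell+1$ comparisons.

\noindent\textbf{Accuracy of one segment.} Given the thresholds, $\sigma$ is a stopping time and $\sigma>s$. The set $[\sigma-1]$ is a union of at most $\ell$ dyadic intervals, and none of them is heavy. Hence $\sum_{s<t<\sigma}\ip{P}{\Delta_t}^2\le2$, and \eqref{eq:xi} gives $\sum_{s<t\le\sigma}\xi_t^2\le2e^{10}+1$. For $|\xi|\le1/4$ we have $(1+\xi)^2\le(1+2\xi)e^{2\xi^2}$, and $\prod_t(1+2\xi_t)$ is a martingale. Optional stopping now gives
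\begin{align}
\E\rho=1,\qquad\E\rho^2\le C_3.
\end{align}

Reweighting a trial by $\rho$ leaves the law of the thresholds unchanged and gives the segment its exact law under $\Pi_P$. Conditioning on acceptance instead reweights by $\min\{\rho,K\}/\E\min\{\rho,K\}$. These two laws are within total variation distance $\E(\rho-K)_+\le C_3/K$. If $K\ge2C_3$, a trial is accepted with probability at least $1/(2K)$.

\noindent\textbf{Number of segments.} Exact segments concatenate to a transcript with law $\Pi_P$. Every segment except possibly the last contributes at least $1/(\ell+1)$ to $\sum_t\ip{P}{\Delta_t}^2$. By Jensen's inequality and Proposition \ref{prop:budget}, the expected number of exact segments is at most $1+(\ell+1)C_0N$. Set
\begin{align*}
S=\Big\lceil\frac{12(1+(\ell+1)C_0N)}{\alpha}\Big\rceil,\qquad K=\frac{12C_3S}{\alpha}.
\end{align*}
We abort, with an arbitrary output, if the sampler has not finished after $S$ segments or after $n=\lceil24KS/\alpha\rceil$ trials.

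There are three sources of error. Replacing $S$ exact segments by accepted ones costs $SC_3/K=\alpha/12$. By Markov's inequality, each of the two limits costs at most $\alpha/12$. So the ideal sampler is within $\alpha/4$ of $\Pi_P$.

\noindent\textbf{Implementation.} The random thresholds make the comparisons insensitive to small errors.

\begin{lemma}
\label{lem:trial}
For any $\eta\in(0,1)$, a trial can be run with $q,1/\tau\le\poly(N,\ell,1/\eta)$ so that, from any prefix, its result agrees with that of the ideal trial except with probability $C_4\ell^3\eta$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

With $\eta=\alpha/(4C_4\ell^3n)$, the implementation adds at most $\alpha/4$ to the error. All parameters are polynomial in $N$, $\ell$ and $1/\alpha$, which proves the theorem. \qed

\section{Two Examples}
\label{sec:examples}

The first example concerns the tolerance in Theorem \ref{thm:domain}. The second proves Theorem \ref{thm:lower}.

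\subsection{Distributed mean estimation}

Let $\DD=\{-1,1\}$, and suppose that $P$ has mean $\mu$ or $-\mu$, where $\mu=C_5/(\epsilon\sqrt N)\le1$. Each node sends $1$ with probability $\frac12+\frac\epsilon8d_i$. For a large enough $C_5$, the majority gives the sign of the mean with probability $0.9$. On the other hand, if $\tau\ge\mu$, every statistical query can be answered as if $P$ were uniform. Any simulation with $\alpha<0.4$ therefore needs $\tau=O(1/(\epsilon\sqrt N))$. So the tolerance in Theorem \ref{thm:domain} is optimal up to a factor $O(\log N)$ for constant $\alpha$.

\subsection{A hidden position}

Let $H=2^L$, $k=\lceil\log_2(500L)\rceil$ and $p=2^{-k}$. An output is a word $w=(w_1,\dots,w_H)$ whose letters are pairs $w_j=(w^A_j,w^B_j)$ of $k$-bit strings. We write $w_{<j}$ for its first $j-1$ letters.

Let $\mathcal F$ be a family of maps from words of length less than $H$ to $\{0,1\}^k$, and put $\DD=\{A,B\}\times[H]\times\mathcal F$. An instance is a triple $(j,f,g)\in[H]\times\mathcal F^2$, and its distribution $P$ is uniform on the two points $(A,j,f)$ and $(B,j,g)$. The word $w$ is acceptable if
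\begin{align}
w_j=\big(f(w_{<j}),\,g(w_{<j})\big).
\end{align}

\noindent\textbf{A fully interactive protocol.} Split the nodes into $2k$ groups of size $O(\log k)$, one for each bit of a letter. The word is built from left to right. At each position every node sends one bit, and each bit of the letter is set to the majority of its group.

A node sends a uniform bit unless the position is its own $j$ and its group's bit lies in its own half, $A$ or $B$, of the letter. In that case it sends the value prescribed by its map with probability $5/8$. At position $j$, the votes in a group are independently correct with probability $9/16$. So the word is acceptable with probability $0.99$.

Each node departs from uniform bits at most once. Changing its data therefore changes the probability of a transcript by a factor of at most $5/3<e$. This proves part 1).

\noindent\textbf{Reduction to two parties.} Give Alice $(j,f)$ and Bob $(j,g)$. They can answer a statistical query with $O(\log(2/\tau))$ bits, by each announcing a rounded value of $\phi$ at their own point.

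They can also simulate one node of a sequential $(1,0)$-DP protocol, as in \cite{BS,JMR}. Fix $d_0\in\DD$. The law $r$ of the node's whole message satisfies $r(\cdot\mid d)\le e\,r(\cdot\mid d_0)$. A public coin assigns the node to Alice or Bob, and public samples $y$ are drawn from $r(\cdot\mid d_0)$. The chosen party accepts each one with probability $r(y\mid d)/(e\,r(y\mid d_0))$ and announces each decision with one bit, until a sample is accepted. This costs $e$ bits per node in expectation. Stopping the whole simulation at four times its expected length loses at most $1/4$ in success probability.

In both cases we can fix the randomness to obtain a deterministic protocol that succeeds on at least a quarter of the instances. Its output is determined by the communicated bits. Parts 2) and 3) then follow from the next lemma.

\begin{lemma}
\label{lem:comm}
There is a family $\mathcal F$ of size $2^{O(L)}$ with the following property. Every deterministic two-party protocol with at most $L/2$ bits, whose output is determined by those bits, succeeds on at most a tenth of the instances.
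\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A bound on the sum of squared conditional sensitivities, used in \cite{SKD} to calibrate the noise of one algorithm, constrains every locally private protocol. As a result, full interaction learns exactly what statistical queries learn, up to polynomial factors, whenever data points have polynomial length or the protocol has at most exponential length. SQ lower bounds therefore apply to such protocols without any assumption on how their privacy is proved.

We have not determined the best exponent of $N$ in Corollary \ref{cor:seq}. Our bound is quadratic, while the example in \cite{JMNR} exhibits a gap of about $\sqrt N$. The best power of $\log T$ in Theorem \ref{thm:length} is also open.

\appendix

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Put $\zeta=\alpha\epsilon/(52N)$. We modify the protocol twice.

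First, the speaker draws each bit privately and sends $O(\epsilon^{-2}\log(T/\zeta))$ independent noisy copies of it. Each copy is correct with probability $e^{\epsilon/10}/(1+e^{\epsilon/10})$. The copies are decoded by majority, and the protocol continues from the decoded history. Every kernel is now a mixture of the two laws of a noisy copy, so it is positive and satisfies the first inequality in \eqref{eq:regular}.

Compare this with running the original protocol and generating the copies afterwards, which is $(\epsilon,\delta)$-DP by post-processing. The two processes agree until a majority is wrong. By Hoeffding's inequality, this has probability at most $\zeta$. So the new protocol is $(\epsilon,\delta')$-DP with $\delta'=\delta+4\zeta$.

Second, fix $d_0\in\DD$ and let node $i$ track $a_{i,t}(d_i)/a_{i,t}(d_0)$ in the new protocol. Once this ratio leaves $[e^{-2\epsilon},e^{2\epsilon}]$, the node uses the kernels $r_t(\cdot\mid d_0)$ for the rest of the run. The ratio then stays constant, so it always lies in $[e^{-2.1\epsilon},e^{2.1\epsilon}]$. The resulting protocol is regular.

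It remains to bound the probability that some node switches. We can compute it under the protocol obtained after the first modification. Fix $D$ and $i$, and let $D'$ have $d_0$ in place of $d_i$. The tracked ratio is exactly the likelihood ratio of $D$ to $D'$. Let $E_+$ and $E_-$ be the events that its first exit is upward and downward, respectively. Then
\begin{align*}
\PP_D[E_+]&\le e^\epsilon\PP_{D'}[E_+]+\delta'\le e^{-\epsilon}\PP_D[E_+]+\delta',\\
e^{2\epsilon}\PP_D[E_-]&\le\PP_{D'}[E_-]\le e^\epsilon\PP_D[E_-]+\delta'.
\end{align*}
Thus $\PP_D[E_+]\le2\delta'/\epsilon$ and $\PP_D[E_-]\le\delta'/\epsilon$. The total error is at most $\zeta+3N\delta'/\epsilon\le\alpha/4+13N\zeta/\epsilon=\alpha/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:budget}]
Fix $i$ and $d$. Let $\Pi'$ be the law of the transcript when $d_i\sim R$ and the other points are drawn from $P$. When $i(t)=i$, the bit $y(t)$ has conditional probability $\ip{R}{a_{i,t}}/\ip{R}{a_{i,t-1}}$ under $\Pi'$. The conditional mean of $h^R_{i,t}(d)$ is therefore
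\begin{align*}
\sum_y\frac{a_{i,t-1}(d)\,r_t(y\mid d)}{\ip{R}{a_{i,t-1}}}=h^R_{i,t-1}(d).
\end{align*}
So $h^R_{i,t}(d)$ is a $\Pi'$-martingale. Its values lie in an interval of length $b=e^{5\epsilon}-e^{-5\epsilon}\le150\epsilon$.

Let $u_t$ be its squared increment at step $t$. We have $u_t\le b^2$, and orthogonality of the increments gives
\begin{align}
\E_{\Pi'}\Big[\sum_{t'\ge t}u_{t'}\,\Big|\,y(0),\dots,y(t)\Big]\le2b^2. \label{eq:energy}
\end{align}
We now follow the classical energy inequality \cite{Garsia}. Write
\begin{align*}
\Big(\sum_{t>s}u_t\Big)^k\le k!\sum_{s<t_1\le\dots\le t_k}u_{t_1}\cdots u_{t_k},
\end{align*}
and apply \eqref{eq:energy} to the sums over $t_k,\dots,t_1$ in turn. Given the prefix, the $\Pi'$-expectation of the left side is at most $k!(2b^2)^k$.

Given the same prefix, the density of $\Pi_P$ with respect to $\Pi'$ is $\ip{P}{h^R_{i,T}}/\ip{P}{h^R_{i,s}}\le e^{10}$. Hence the contribution of node $i$ to $\sum_{t>s}\Delta^R_t(d)^2$ has conditional $L^k$ norm at most $2e^{10}kb^2$ under $\Pi_P$. Minkowski's inequality over the $N$ nodes gives \eqref{eq:budget}.
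\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:detect}]
We work under $\Pi_R$. Let $U_t=\sum_{s\le t}\xi_s^2$ and $\nu=\E\min\{1,U_T\}$. Let $\sigma$ be the first $t$ with $U_t\ge1$, or $T$ if there is none, and put $X=\sum_{t\le\sigma}\xi_t$. By \eqref{eq:xi}, $U_\sigma\le2\min\{1,U_T\}$, so $\E X^2=\E U_\sigma\le2\nu$.

On the event $U_T<1$ we have $\sigma=T$. There, $\log(1+\xi)\ge\xi-\xi^2$ gives $1-Z_T\le-\log Z_T\le|X|+U_\sigma$. Hence
\begin{align*}
\TV(\Pi_P,\Pi_R)=\E(1-Z_T)_+\le\nu+\sqrt{2\nu}+2\nu\le5\sqrt\nu.
\end{align*}
Finally, $\nu\le e^{10}\,\E\min\{1,V\}$ by \eqref{eq:xi}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trial}]
We use the same draft, thresholds and acceptance coin as the ideal trial. Put $W=C_0N/\eta$. By Proposition \ref{prop:budget} applied to $\Pi_R$ and by Markov's inequality, the draft satisfies $\sum_{t>s}\ip{P}{\Delta_t^2}\le W$ except with probability $\eta$. Fix such a draft.

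To estimate $V(I)$, draw $m=\lceil12W^2/\eta^3\rceil$ independent sign vectors. For each one, form $\Phi=\sum_{t\in I,t>s}\omega_t\Delta_t$ and let $X=\ip{P}{\Phi}$. Then $\E X^2=V(I)\le W$ and $\E X^4\le3W^2$. By Chebyshev's inequality, the average of the $m$ values $X^2$ is within $\eta/2$ of $V(I)$ except with probability $\eta$.

We query $\clip(\sqrt\tau\,\Phi)$ and divide the answer by $\sqrt\tau$ to get $\hat X$. Since $\E\ip{P}{\Phi^2}\le W$, we have $\E|\hat X-X|\le(W+1)\sqrt\tau$ for any valid answers. Except with probability $2\eta$, all $m$ samples satisfy
\begin{align*}
|X|\le\sqrt{mW/\eta},\qquad|\hat X-X|\le m(W+1)\sqrt\tau/\eta.
\end{align*}
So for a small enough $\tau=1/\poly(N/\eta)$, the average of the values $\hat X^2$ is within $\eta$ of $V(I)$, except with probability $3\eta$.

In the ideal descent, the intervals of length $2^j$ that are examined depend only on the draft and on $\theta_{j+1},\dots,\theta_\ell$. Each of them therefore has $|V(I)-\theta_j|\le\eta$ with probability at most $2\eta(\ell+1)^2$. A union bound over the $2\ell+1$ comparisons shows that we find $\sigma$ except with probability $O(\ell^3\eta)$.

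Lastly, $\rho=\prod_i\ip{P}{h^R_{i,\sigma}}/\ip{P}{h^R_{i,s}}$, and all these functions take values in $[e^{-5},e^5]$. So $2N$ queries determine $\rho$ up to a factor $1\pm O(N\tau)$. For $\tau\le\eta/N$ small enough, this changes the acceptance probability by $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comm}]
The idea is that a short protocol cannot single out the position $j$. It must then find a common element of two sparse random sets, a problem studied in \cite{BFM}. We give a direct argument that also works for a small family $\mathcal F$.

\noindent\textbf{The family.} A \emph{test} consists of a set $\mathcal U$ of at most $2^{L/2}$ words of length less than $H$, labels $c_u\in\{0,1\}^k$, and weights $\lambda_u\in[-1,1]$ that are multiples of $2^{-L}$. A map $f$ \emph{fails} the test if
\begin{align*}
S(f):=\sum_{u\in\mathcal U}\lambda_u\big(\mathbf 1[f(u)=c_u]-p\big)>\frac p2\sum_{u\in\mathcal U}\lambda_u^2+2L.
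\end{align*}
For a uniformly random map, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E e^{S/2}\le\exp(\frac p4\sum_u\lambda_u^2)$. Such a map therefore fails with probability at most $e^{-L}$.

Draw $n$ independent uniform maps. Let $\mathcal F$ consist, with multiplicity, of all their shifts $f\oplus c$ for $c\in\{0,1\}^k$. By Hoeffding's inequality, the probability that more than a fraction $2e^{-L}$ of $\mathcal F$ fails a given test is at most $\exp(-2ne^{-2L})$. There are $\exp(2^{O(L)})$ tests. So for some $n=2^{O(L)}$ we can fix $\mathcal F$ such that every test is failed by at most a fraction $2e^{-L}$ of it. Because of the shifts, $f(u)$ is exactly uniform when $f$ is uniform in $\mathcal F$.

\noindent\textbf{Fixing the position.} The protocol has at most $2^{L/2}$ possible outputs. Call $j$ \emph{branching} if two of them first differ at position $j$. The prefix tree of the outputs shows that there are fewer than $2^{L/2}$ such positions. They make up at most a fraction $2^{-L/2}$ of $[H]$.

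Fix a position $j$ that is not branching, and let $\mathcal U$ be the set of words $w_{<j}$ over all possible outputs $w$. Each $u\in\mathcal U$ has a unique next letter $(c^A_u,c^B_u)$. Let $f,g$ be independent and uniform in $\mathcal F$, and let $z$ be the communicated string. The inputs that produce $z$ form a rectangle $F_z\times G_z$. Define
\begin{align*}
x_u=\PP[f(u)=c^A_u\mid z],\qquad x'_u=\PP[g(u)=c^B_u\mid z].
\end{align*}
Given $z$, the protocol succeeds with probability $x_ux'_u$, where $u$ is the prefix of its output. Since $xx'\le(x-p)_+(x'-p)_++2p$ on $[0,1]^2$, its success probability is at most
\begin{align}
2p+\sum_{u\in\mathcal U}\E\,(x_u-p)_+(x'_u-p)_+. \label{eq:success}
\end{align}

\noindent\textbf{Using independence.} We have $\E x_u=\E x'_u=p$ and $\E x_ux'_u=p^2$. Hence $\E(x_u-p)(x'_u-p)=0$, which implies
\begin{align*}
\E(x_u-p)_+(x'_u-p)_+\le{}&\E(x_u-p)_+(p-x'_u)_+\\
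&+\E(p-x_u)_+(x'_u-p)_+.
\end{align*}
Let $\psi(x)=(x-p)^2/(x+p)$. We claim that
\begin{align*}
(x-p)_+(p-x')_+\le2p\,(\psi(x)+\psi(x')).
\end{align*}
We may assume $x'<p<x$. If $x\ge3p$, then $x-p\le2\psi(x)$ and $p-x'\le p$. If $x<3p$, then $(x-p)^2\le4p\psi(x)$ and $(p-x')^2\le2p\psi(x')$, and the AM--GM inequality applies. So \eqref{eq:success} is at most
\begin{align}
2p+4p\,\E(\Psi+\Psi'), \label{eq:success2}
\end{align}
where $\Psi=\sum_u\psi(x_u)$ and $\Psi'=\sum_u\psi(x'_u)$.

\noindent\textbf{Bounding $\Psi$.} Fix $z$, and let $\mu_z$ be the density of $F_z$ in $\mathcal F$. Consider the test with labels $c^A_u$ and weights $(x_u-p)/(x_u+p)$, rounded toward zero to multiples of $2^{-L}$. It satisfies
\begin{align*}
\E[S(f)\mid z]\ge\Psi-1,\quad p\sum_u\lambda_u^2\le\Psi,\quad S\le2^{L/2}.
\end{align*}
At most a fraction $2e^{-L}/\mu_z$ of $F_z$ fails this test, so
\begin{align*}
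\Psi-1\le\Psi/2+2L+2^{L/2+1}e^{-L}/\mu_z.
\end{align*}
Each $z$ has probability at most $\mu_z$, so $\E[1/\mu_z]\le2^{L/2}$. It follows that $\E\Psi\le4L+6\le5L$ for large $L$, and the same holds for $\Psi'$.

By \eqref{eq:success2} and $p\le1/(500L)$, the overall success probability is at most $2^{-L/2}+2p+40pL<1/10$ for large $L$.
\end{proof}

\end{document}
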